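\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{\textbf{Collaborative Detection of Uncertain Signals with Secrecy Constraints: A Capacity Law for the Key}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much secret key a detection network needs to hide the presence of a signal whose law is not known exactly. The $N$ nodes have i.i.d.\ observations, do not hear one another, and use a finite message alphabet that stays fixed as $N$ grows. An eavesdropper reads every message, and the leakage, measured in total variation, must vanish. We solve the problem for \emph{absorbing} classes of observation laws. These include every convex class, every class of three or more laws on a segment, and an arbitrarily small enlargement of any class. First, we find the optimal Neyman--Pearson error exponent at every positive key rate, in single-letter form. Next, we show that the least key rate at which the fusion center loses no performance is the Shannon capacity of the channel from the unknown law to one observation. The key must therefore grow linearly in $N$, although the secret is one bit. For compressive detection of Gaussian signals of unknown mean and variance, with $M$ measurements per node and signal to noise ratio at most $\rho$, the least such rate is asymptotic to $\frac M2\log(1+\rho)$ as $M$ grows. For a known signal in Gaussian noise that reaches an uncertain fraction of the nodes, censoring is optimal at every key rate, and lossy linear compression is strictly suboptimal.
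\end{abstract}

\section{Introduction}
In collaborative detection, many nodes observe one phenomenon and report to a fusion center (FC), which decides whether a signal is present. Anyone who intercepts the reports can attempt the same decision. Proposed defenses include censoring~\cite{marano}, quantizer design~\cite{nadendla} and secret flipping of local decisions~\cite{soosahabi,jeon}; see the survey~\cite{survey}. If the eavesdropper receives everything that the FC receives, the FC can have an advantage only through a secret that it shares with the nodes.

Kailkhura, Wimalajeewa and Varshney~\cite{kwv} studied this situation for nodes that take compressive measurements. Their motivation was universality: the network should work for a whole class of signals. Their secret is the identity of the nodes that inject artificial noise. They asked which design is best for the FC under perfect secrecy, and whether compression helps. Their analysis covers one family of designs, with noise matched to the signal mean. It defines perfect secrecy as a zero deflection coefficient, which equalizes the means of the intercepted data but not their laws.

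We take up the same two questions for all designs in which each node acts on its own observation, a key and private randomness. We require the whole law of the intercepted data to be asymptotically the same for every signal in the class. The resource to be minimized is the entropy of the key.

One might expect a very short key to be enough. An encoder holding all $N$ observations could make the decision and encrypt it with one key bit. Separate nodes can sometimes do as well. Suppose that the observation law is exactly $P_0=\cN(0,I)$ or exactly $P_1=\cN(m,I)$, and let one key bit tell all the nodes whether to replace $x$ by $m-x$. The eavesdropper learns nothing and the FC loses nothing. Now admit a third possibility: the signal is present, but it misses each node independently with a fixed probability $\eta\in(0,1)$. We show that detection without loss then costs $C$ nats of key \emph{per node}, where $C$ is the capacity of the binary-input Gaussian channel with output laws $P_0$ and $P_1$. This holds however small $\eta$ is. The example is one case of a general capacity law.

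The closest earlier results concern two other models. The first is encryption by a single encoder. Shannon's lower bound on the key~\cite{shannon} applies when the data themselves must be hidden. Shorter keys suffice for messages of high entropy~\cite{russell,dodis}. Ryabko~\cite{ryabko} combined this fact with universal compression and randomization to make the ciphertext law nearly independent of the source law. For i.i.d.\ binary sources and fixed leakage, his key has length $O(\log N)$. Our cipher is a symbol-by-symbol relative of that construction, and our lower bound shows that separate nodes cannot match its key length. Work on hypothesis testing with an eavesdropper or a warden~\cite{faour,adamou} likewise lets one encoder see a whole block of samples.

The second model is that of Kurri, Narayanan, Prabhakaran and Sahasranand~\cite{kurri}. There the key is hidden from the server, which should learn the hypothesis class and nothing more about the law. They showed that three collinear laws make their task impossible without a key. They also showed that one key bit, used as a common flip like the one above, makes it possible. Collinearity matters in our model too, but here it forces a linear key. We know of no earlier determination of the key rate, or of its trade-off with the error exponent, for hiding an uncertain observation law in a parallel network.

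\subsection{Main Contributions}
Our results assume i.i.d.\ observations and nodes that do not hear one another. Unless stated otherwise, the leakage vanishes and the message alphabet is finite, of any size independent of $N$.
\begin{itemize}
\item We prove a lower bound on the key entropy that holds for every network size (Theorem~\ref{th:conv}). We give a cipher with exponentially small leakage that meets it in rate for absorbing classes (Theorem~\ref{th:ach}).
\item For absorbing classes, we obtain the optimal false alarm exponent at every positive key rate (Theorem~\ref{th:trade}). The key rate for detection without loss equals the capacity of the class (Theorem~\ref{th:loss}).
\item We show that the capacity law can fail for classes that are not absorbing, and for growing message alphabets (Theorem~\ref{th:sharp} and Proposition~\ref{pr:decoy}).
\item For Gaussian signals of unknown mean and variance, we find the key rate to first order in the number of measurements (Theorem~\ref{th:gauss}). For a known signal with uncertain coverage in Gaussian noise, we find the optimal design at every key rate (Theorem~\ref{th:censor}).
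\end{itemize}

Section~\ref{sec2} sets up the problem. Section~\ref{sec3} proves the two bounds on the key, and Section~\ref{sec4} solves the design problem. Section~\ref{sec5} treats compressive measurements. Section~\ref{sec6} concludes.

\section{Collaborative Detection of an Uncertain Signal}
\label{sec2}
Logarithms are natural. We write $H$ for entropy, $D$ for Kullback--Leibler divergence and $\TV$ for total variation distance. Standard properties of these quantities can be found in~\cite{pw}.

\subsection{Observation Model}
Node $i\in\{1,\dots,N\}$ observes $X_i$ in a standard Borel space $\cX$. The $X_i$ are i.i.d.\ with an unknown law from a known class $\cP$:
\[
H_0:\ X_i\sim P_0,\qquad\qquad H_1:\ X_i\sim P\ \text{ for some }P\in\cP\setminus\{P_0\}.
\]
We assume that $P_0\in\cP$ and that $D(P\|P_0)<\infty$ for all $P\in\cP$.

\begin{definition}
The class $\cP$ \emph{absorbs} a law $Q$ at level $b\in(0,1]$ if $(1-b)P'+bQ\in\cP$ for some $P'\in\cP$. The class is \emph{absorbing} if there is a constant $b_0>0$ such that every finite mixture of its members is absorbed at some level $b\ge b_0$.
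\end{definition}

The following classes are absorbing.
\begin{enumerate}
\item \emph{Convex classes.} Take $b=1$.
\item \emph{Three or more laws on a segment.} Let $\cP=\{(1-t)Q_0+tQ_1:t\in\mathcal T\}$, where $\mathcal T\subset[0,1]$ contains $t_1<t_2<t_3$. For any $t\in[0,1]$, the point $t_2$ lies between $t$ and one of $t_1,t_3$. Hence $b_0=\min(t_2-t_1,t_3-t_2)$ works.
\item \emph{Contaminated classes.} It suffices that $\cP$ contain a Huber neighborhood~\cite{huber}, that is, $\{(1-\eta)P'+\eta Q: Q\text{ arbitrary}\}$ for one $P'$ and one $\eta>0$.
\item \emph{Small enlargements of any class.} Fix one member $P'$ and any $\eta\in(0,1]$, and add the laws $(1-\eta)P'+\eta Q$ for all finite mixtures $Q$ of members. The new laws are within $\eta$ of $P'$ in total variation, and the convex hull is unchanged.
\end{enumerate}

\subsection{Encryption Model}
The nodes and the FC share a finite-valued key $K$, independent of the observations. A \emph{scheme} consists of the law of $K$ and Markov kernels $W_{i,k}$ from $\cX$ to an alphabet of size $L$. Node $i$ sends $Y_i\sim W_{i,K}(\cdot|X_i)$, using independent private randomness. Separate keys for the nodes, or secret roles assigned to them, are covered by collecting them into $K$.

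The FC sees $K$ and $\mathbf Y=(Y_1,\dots,Y_N)$. The eavesdropper knows the scheme and sees $\mathbf Y$. Let $p_Q$ be the law of $\mathbf Y$ when the observations are i.i.d.\ $Q$. The \emph{leakage} is
\[
\epsilon=\sup_{P,P'\in\cP}\TV(p_P,p_{P'}).
\]
Asking only that the presence of the signal be hidden changes $\epsilon$ by a factor of at most two, by the triangle inequality through $p_{P_0}$.

A \emph{secret system} is a sequence of schemes, one for each $N$, with $L$ fixed and $\epsilon\to0$. Its \emph{key rate} is $\limsup_N H(K)/N$.

\subsection{Quantizers and Their Capacity}
A \emph{quantizer} is a Markov kernel $W$ from $\cX$ to a finite set, and $WP$ is its output law under input $P$. A \emph{prior} $\pi$ is a probability measure on a measurably parametrized subfamily of $\cP$. Its mixture is $P_\pi=\int P\,d\pi$. Put
\[
I(\pi,W)=H(WP_\pi)-\int H(WP)\,d\pi,\qquad I(\pi)=\int D(P\|P_\pi)\,d\pi .
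\]
These are the mutual informations between the unknown law and one observation, with and without quantization. The corresponding capacities are
\[
C(W)=\sup_\pi I(\pi,W),\qquad C(\cP)=\sup_\pi I(\pi),
\]
with suprema over finitely supported priors. By data processing, $C(W)\le C(\cP)$, and adding mixtures of members to $\cP$ changes neither quantity.

Every scheme has an \emph{induced quantizer} $\bar W$. On input $x$, it draws a uniform index $i$, an independent copy $k$ of the key and $y\sim W_{i,k}(\cdot|x)$, and it outputs $(i,k,y)$. The messages are independent given the key. Therefore the divergence between the laws of $(K,\mathbf Y)$ under $P$ and under $P_0$ equals $N D(\bar WP\|\bar WP_0)$.

\section{Analysis of the Key Requirement}
\label{sec3}
\subsection{Lower Bound on the Key}
For a given scheme and any law $Q$ on $\cX$, let
\[
h(Q)=\sum_{i=1}^N\E\,H(W_{i,K}Q),
\]
where the expectation is over $K$. This is $H(\mathbf Y|K)$ under $Q$. Since $H(\bar WQ)=\log N+H(K)+h(Q)/N$, we have
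\begin{equation}
\label{eq:hI}
h(P_\pi)-\int h(P)\,d\pi=N I(\pi,\bar W).
\end{equation}

We would like to show that the intercepted messages have entropy at least $h(P_\pi)$. The difficulty is that $P_\pi$ may lie far outside $\cP$, where secrecy is not required. The next lemma removes this difficulty. Its proof adapts the random subset argument behind Shearer's inequality~\cite{shearer}.

\begin{lemma}
\label{le:mix}
For any scheme, any laws $P',Q$ and any $b\in(0,1]$, the law $P=(1-b)P'+bQ$ satisfies
\[
H(p_P)\ge(1-b)H(p_{P'})+b\,h(Q).
\]
\end{lemma}
\begin{proof}
Given $K$, draw $Y_i'\sim W_{i,K}P'$ and $Y_i''\sim W_{i,K}Q$, all $2N$ variables being conditionally independent. Independently of these and of $K$, form a set $S$ by including each index independently with probability $1-b$. Put $Y_i=Y_i'$ for $i\in S$ and $Y_i=Y_i''$ otherwise. Then $\mathbf Y\sim p_P$ and $\mathbf Y'\sim p_{P'}$. For each fixed set $s$,
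\begin{align*}
H(\mathbf Y|S=s)&=H(Y'_s)+H(Y''_{s^c}|Y'_s)\\
&\ge H(Y'_s)+H(Y''_{s^c}|Y'_s,K)\\
&\ge\sum_{i\in s}H(Y'_i|Y'_1,\dots,Y'_{i-1})+\sum_{i\notin s}H(Y''_i|K).
\end{align*}
The last step applies the chain rule to $H(Y_s')$ and adds conditioning, and it uses conditional independence in the second term. The average of the last line over $s$ is $(1-b)H(p_{P'})+b\,h(Q)$. Finally, $H(\mathbf Y)\ge H(\mathbf Y|S)$.
\end{proof}

If $H(p_P)=H(p_{P'})$, the level $b$ cancels and the lemma gives $H(p_P)\ge h(Q)$. This is why a small uncertainty costs as much key as a large one.

\begin{theorem}
\label{th:conv}
Consider any scheme with leakage $\epsilon$, and put $\Delta=\epsilon N\log L+\log2$. If $\cP$ absorbs $Q$ at level $b$, then
\begin{equation}
\label{eq:point}
H(K)\ge h(Q)-h(P)-\Delta/b\qquad\text{for all }P\in\cP .
\end{equation}
If $\cP$ absorbs $P_\pi$ at level $b$, then
\begin{equation}
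\label{eq:prior}
H(K)\ge NI(\pi,\bar W)-\Delta/b .
\end{equation}
In particular, if $\cP$ is absorbing, then $H(K)\ge NC(\bar W)-\Delta/b_0$.
\end{theorem}
\begin{proof}
The message vectors under two members of $\cP$ can be coupled to differ with probability at most $\epsilon$. By Fano's inequality, their entropies differ by at most $\Delta$.

Choose $P'\in\cP$ with $P''=(1-b)P'+bQ\in\cP$. Lemma~\ref{le:mix} gives
\[
H(p_{P''})\ge(1-b)\big(H(p_{P''})-\Delta\big)+b\,h(Q),
\]
so $H(p_{P''})\ge h(Q)-(1-b)\Delta/b$. Hence $H(p_P)\ge h(Q)-\Delta/b$ for every $P\in\cP$. Under $P$,
\[
H(K)\ge I(K;\mathbf Y)=H(p_P)-h(P),
\]
which proves~\eqref{eq:point}. To obtain~\eqref{eq:prior}, take $Q=P_\pi$, average over $\pi$ and use~\eqref{eq:hI}. The last claim follows by taking the supremum over $\pi$.
\end{proof}

\subsection{A Matching Cipher}
The cipher has two ingredients. The first is homophonic substitution~\cite{gunther} followed by a shift, which we call a \emph{homophonic pad}.

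Let $Q$ be a law on a finite set $\cZ$, let $\delta>0$, and take an integer $L\ge|\cZ|/(1-e^{-\delta})$. There are integers $n_z\ge\max\{1,e^{-\delta}LQ(z)\}$ with sum $L$. Partition $\mathbb Z_L$ into cells of sizes $n_z$. To encrypt $z$ with the key letter $A\in\mathbb Z_L$, draw $U$ uniformly from the cell of $z$ and send $U+A$. A receiver who knows $A$ recovers $z$. If $A$ is uniform, the message is uniform whatever $z$ is. If also $z$ has law $T$ and is independent of $A$, then
\begin{equation}
\label{eq:pad}
I(A;U+A)=\log L-H(U)=\sum_zT(z)\log\frac{T(z)}{n_z/L}\le D(T\|Q)+\delta .
\end{equation}
We call $Q$ the \emph{reference law} of the pad.

The second ingredient replaces independent key letters by a word from a short list. It is the soft covering lemma~\cite{wyner,hanverdu}, made uniform over channels by concentration as in~\cite{cuff}. We include a proof of the form that we need.

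\begin{lemma}
\label{le:cover}
Let $\lambda$ and $q$ be laws on finite sets. Let $\mathcal V$ be a set of channels that all map $\lambda$ to $q$, each with mutual information at most $R_0$ under input $\lambda$. For every $R>R_0$ there is $\gamma>0$ such that, for all large $n$, some list of $J=\lceil e^{nR}\rceil$ input words $a_1,\dots,a_J$ of length $n$ satisfies
\[
\sup_{V\in\mathcal V}\TV\Big(\frac1J\sum_{j=1}^JV^{\otimes n}(\cdot|a_j),\,q^{\otimes n}\Big)\le e^{-\gamma n}.
\]
\end{lemma}
\begin{proof}
Discard letters of probability zero, put $\delta=(R-R_0)/2$, and draw the words independently from $\lambda^{\otimes n}$. Let $d_V$ denote the distance in the statement.

Fix $V$ and let $\iota=\log(V(Y|A)/q(Y))$, where $A\sim\lambda$ and $Y\sim V(\cdot|A)$. Then $\iota\le\log(1/\min q)$ and $\E\iota\le R_0$. Since $v\log^2v\le1$ on $[0,1]$, also $\E\iota^2\le\sigma^2$ for a constant $\sigma$ that depends only on $q$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives $\E e^{s\iota}\le\exp(sR_0+s^2\sigma^2)$ for small $s>0$. Thus the probability $\beta_n$ that a sum of $n$ independent copies of $\iota$ exceeds $n(R_0+\delta)$ is exponentially small, uniformly in $V$.

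For each output word $y$, split $\frac1J\sum_jV^{\otimes n}(y|a_j)$ into the terms with $V^{\otimes n}(y|a_j)\le e^{n(R_0+\delta)}q^{\otimes n}(y)$ and the remaining terms. The first part has variance at most $e^{-n\delta}q^{\otimes n}(y)^2$. The second part has expected total mass $\beta_n$. Hence, for large $n$,
\[
\E d_V\le\tfrac12e^{-n\delta/2}+\beta_n\le e^{-2\gamma n},
\]
with some $\gamma\in(0,R/8)$ independent of $V$.

Changing one word changes $d_V$ by at most $1/J$. McDiarmid's inequality gives
\[
\Pr(d_V>2e^{-2\gamma n})\le\exp(-2Je^{-4\gamma n})\le\exp(-2e^{nR/2}).
\]
There is a subset of $\mathcal V$ of size $e^{O(n)}$ that approximates every member, row by row, within $e^{-2\gamma n}/n$ in total variation. Such an approximation changes $d_V$ by at most $e^{-2\gamma n}$. By the union bound, for large $n$ some list has $d_V\le3e^{-2\gamma n}\le e^{-\gamma n}$ for all $V\in\mathcal V$.
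\end{proof}

\begin{theorem}
\label{th:ach}
Let $\cP$ be any class, $W$ any quantizer and $R>C(W)$. There is a secret system with key rate $R$ and exponentially small leakage in which the FC recovers the quantized observation $Z_i\sim W(\cdot|X_i)$ of every node exactly.
\end{theorem}
\begin{proof}
The redundancy--capacity theorem~\cite{kemperman} states that $C(W)=\min_Q\sup_{P\in\cP}D(WP\|Q)$. Take a minimizer as the reference law of a homophonic pad, with $\delta<R-C(W)$. Each node quantizes its observation and applies the pad.

Each $P\in\cP$ then defines a channel from a node's key letter to its message. This channel maps the uniform law to the uniform law. By~\eqref{eq:pad}, its mutual information is at most $C(W)+\delta<R$. Apply Lemma~\ref{le:cover} with $n=N$. Let $K$ be uniform on $\{1,\dots,J\}$, and let node $i$ use the $i$th letter of $a_K$. Every $p_P$ is within $e^{-\gamma N}$ of the uniform law, so $\epsilon\le2e^{-\gamma N}$.
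\end{proof}

In this cipher a node needs only its own key letter, although the lower bound allows it to know the whole key.

\section{Optimal System Design with a Limited Key}
\label{sec4}
\subsection{Optimal Error Exponent}
Let $\cP_1\subset\cP\setminus\{P_0\}$ be a nonempty set of laws that the FC must detect. Secrecy is still required on all of $\cP$. An exponent $E$ is \emph{achievable at key rate $R$} if some secret system with key rate at most $R$ has fusion rules with two properties. The miss probability $P_M$ tends to zero uniformly over $\cP_1$, and the false alarm probability $P_F$ satisfies $\liminf_N\frac1N\log(1/P_F)\ge E$. Let $E^*(R)$ be the supremum of the achievable exponents.

\begin{theorem}
\label{th:trade}
If $\cP$ is absorbing, then for every $R>0$,
\begin{equation}
\label{eq:trade}
E^*(R)=\sup_{W:\,C(W)\le R}\ \inf_{P\in\cP_1}D(WP\|WP_0),
\end{equation}
where the supremum is over all quantizers.
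\end{theorem}
\begin{proof}
For $t\in(0,1]$, let $W^t$ apply $W$ with probability $t$ and output a new erasure symbol otherwise. This multiplies the capacity and all the divergences by $t$.

\emph{Upper bound.} Let $E$ be achieved by a system with induced quantizers $\bar W_N$. Data processing through the FC's decision gives
\[
ND(\bar W_NP\|\bar W_NP_0)\ge(1-P_M)\log(1/P_F)-\log2\qquad(P\in\cP_1).
\]
Thus $\inf_{P\in\cP_1}D(\bar W_NP\|\bar W_NP_0)\ge E-o(1)$. Since $\Delta=o(N)$, Theorem~\ref{th:conv} gives $C(\bar W_N)\le R+o(1)$. As $R>0$, there are $t_N\to1$ with $C(\bar W_N^{t_N})\le R$. So the right side of~\eqref{eq:trade} is at least $E$.

\emph{Lower bound.} By passing to $W^t$ and letting $t\uparrow1$, it is enough to treat $C(W)<R$. Use the system of Theorem~\ref{th:ach}, and put $E_0=\inf_{P\in\cP_1}D(WP\|WP_0)$. Output letters with $WP_0(z)=0$ never occur under any $P\in\cP$, so discard them. Fix $\delta>0$, and let the FC declare $H_1$ when the empirical law $T$ of $Z_1,\dots,Z_N$ satisfies $D(T\|WP_0)\ge E_0-\delta$. This is Hoeffding's test~\cite{hoeffding}.

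The method of types gives $P_F\le(N+1)^{|\cZ|}e^{-N(E_0-\delta)}$. The function $D(\cdot\|WP_0)$ is uniformly continuous on the simplex, and $T\to WP$ in probability uniformly in $P$. Hence $P_M\to0$ uniformly over $\cP_1$. Now let $\delta\downarrow0$.
\end{proof}

Thus quantization and encryption can be designed separately. All nodes may use the same quantizer, and the key cost of that quantizer is its capacity.

\subsection{Key Rate for Detection Without Loss}
For a secret system, put $D_{FC}(P)=\liminf_ND(\bar W_NP\|\bar W_NP_0)$. This is at most $D(P\|P_0)$, the optimal exponent of an FC that sees the raw observations. Call a rate $R$ \emph{lossless} if there is a sequence of secret systems, each with key rate at most $R$, along which $D_{FC}(P)\to D(P\|P_0)$ for every $P\in\cP$. Let $R^*(\cP)$ be the infimum of the lossless rates.

\begin{theorem}
\label{th:loss}
For every class, $R^*(\cP)\le C(\cP)$. If $\cP$ absorbs $P_\pi$ at some level and $\int D(P\|P_0)\,d\pi<\infty$, then $R^*(\cP)\ge I(\pi)$. In particular, every absorbing class satisfies
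\[
R^*(\cP)=C(\cP).
\]
\end{theorem}
\begin{proof}
Let the quantizers $W_j$ come from an increasing sequence of finite partitions that generates the Borel sets. Then $D(W_jP\|W_jP_0)\to D(P\|P_0)$ for every $P$, and $C(W_j)\le C(\cP)$. By Theorem~\ref{th:ach}, every $R>C(\cP)$ is lossless.

For the lower bound, every quantizer satisfies
\begin{align*}
I(\pi,W)&=\int D(WP\|WP_0)\,d\pi-D(WP_\pi\|WP_0)\\
&\ge\int D(WP\|WP_0)\,d\pi-D(P_\pi\|P_0).
\end{align*}
The last term is finite by convexity. By~\eqref{eq:prior} and Fatou's lemma, a secret system with key rate at most $R$ has $R\ge\int D_{FC}(P)\,d\pi-D(P_\pi\|P_0)$. If $R$ is lossless, a second use of Fatou's lemma gives
\[
R\ge\int D(P\|P_0)\,d\pi-D(P_\pi\|P_0)=I(\pi).
\]
For an absorbing class, this applies to every finitely supported prior.
\end{proof}

The example in the Introduction is the class $\{P_0,\,P_1,\,\eta P_0+(1-\eta)P_1\}$. It is absorbing and has the same capacity as $\{P_0,P_1\}$.

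The same argument gives the key cost of secretly flipping local decisions.

\begin{corollary}
Let $\cP=\{\mathrm{Bern}(t):t\in\mathcal T\}$ with $|\mathcal T|\ge3$. Among secret systems of the form $Y_i=X_i\oplus A_i(K)$, the infimum of the key rates is $\log2-\inf_{P\in\cP}H(P)$.
\end{corollary}
\begin{proof}
Two points of $\mathcal T$ lie on the same closed side of $1/2$, so $\cP$ absorbs $Q=\mathrm{Bern}(1/2)$. Here $h(Q)=N\log2$ and $h(P)=NH(P)$, so~\eqref{eq:point} gives the lower bound. Lemma~\ref{le:cover}, applied to the channels $a\mapsto a\oplus X$ with uniform input, gives the upper bound.
\end{proof}

Leakage of exactly zero can cost more than vanishing leakage. For a contaminated class on a finite alphabet, no invertible cipher then improves on the one-time pad, even if $C(\cP)$ is tiny.

\begin{proposition}
Let $\cX$ be finite and let $\cP$ contain a Huber neighborhood. If a scheme has $\epsilon=0$ and each $X_i$ is determined by $(K,Y_i)$, then $H(K)\ge N\log|\cX|$.
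\end{proposition}
\begin{proof}
Let the neighborhood have center $P'$ and radius $\eta$. For any $Q$ and $\mathbf y$, the function $t\mapsto p_{(1-t)P'+tQ}(\mathbf y)$ is a polynomial that is constant on $[0,\eta]$. Hence $p_Q=p_{P'}$ for all $Q$. Take $Q$ uniform, and let $\delta_x$ be the point mass at $x$. Then
\[
H(K)\ge H(p_{\delta_x})-h(\delta_x)=H(p_Q)-h(\delta_x)\ge h(Q)-h(\delta_x).
\]
The average of the right side over $x$ is $\sum_iI(X_i;Y_i|K)$ under $Q$, which is $N\log|\cX|$.
\end{proof}

\subsection{Are the Assumptions Needed?}
\subsubsection{Absorption}
For a finite class on a finite alphabet, let $Q^*$ minimize $\max_{P\in\cP}D(P\|Q)$. The minimum is $C(\cP)$, and $Q^*$ is the mixture of a capacity-achieving prior. By Theorem~\ref{th:loss}, the capacity law holds as soon as this one law is absorbed. In that case $Q^*$ lies on a line through two members. When there is no such line, the capacity law fails.

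\begin{theorem}
\label{th:sharp}
Let $\cX$ be finite and $\cP=\{P_0,\dots,P_r\}$ with $r\ge2$. If $Q^*$ lies on no line through two members of $\cP$, then $R^*(\cP)<C(\cP)$.
\end{theorem}
\begin{proof}
For $j\ne l$, the law $P_j$ is not in the linear span of $Q^*$ and $P_l$. So there is $f_{jl}:\cX\to[-1,1]$ with mean zero under $Q^*$ and $P_l$ and with positive mean under $P_j$. Put
\[
c_j=\prod_{l\ne j}\E_{P_j}f_{jl},\qquad \kappa=\Big(\sum_j1/c_j\Big)^{-1}.
\]

Divide the nodes into groups of $r$. The key letter of a group has three independent parts:
\begin{itemize}
\item an index $\Theta$ with $\Pr(\Theta=j)=\kappa/c_j$;
\item signs $\sigma_1,\dots,\sigma_r$, uniform subject to having product $1$;
\item independent uniform shifts $A_1,\dots,A_r\in\mathbb Z_L$.
\end{itemize}
When $\Theta=j$, assign the $r$ functions $f_{jl}$, $l\ne j$, to the $r$ nodes in order. Node $i$, with function $f$, first sends a random sign $S_i$ of conditional mean $\sigma_if(X_i)$. It then sends $X_i$ through a homophonic pad with shift $A_i$ and reference law $Q^*(x)(1+S_i\sigma_if(x))$. This reference is the posterior of $X_i$ given $S_i$ under $Q^*$. One value of $L$ serves all these finitely many pads, and the FC recovers $X_i$.

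Under $P_k$, the product of the $S_i$ over a nonempty proper subset of the group has mean zero, because of the signs $\sigma_i$. The product over the whole group has mean
\[
\sum_j\frac{\kappa}{c_j}\prod_{l\ne j}\E_{P_k}f_{jl}=\kappa,
\]
since only the term $j=k$ survives. So the signs have law $\nu(s)=2^{-r}(1+\kappa s_1\cdots s_r)$ for every $k$. The padded symbols are uniform and independent of the signs. The output law of a group is therefore the same under all members of $\cP$.

Fix $\Theta$ and $\sigma$, and let $U_i$ be node $i$'s symbol before the shift. Under $Q^*$ the sign $S_i$ is uniform. Apply~\eqref{eq:pad} conditionally on $S_i$, and then the chain rule for divergence. Under $P_k$ this gives
\[
[\log2-H(S_i)]+[\log L-H(U_i|S_i)]\le D(P_k\|Q^*)+\delta\le C(\cP)+\delta .
\]
The nodes are independent given the key letter, and the group's output has entropy $H(\nu)+r\log L$. Hence the mutual information between the key letter and the output is at most
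\[
r\big(C(\cP)+\delta\big)-\big(r\log2-H(\nu)\big).
\]
The last bracket is positive and does not depend on $\delta$. For small $\delta$ the bound is therefore below $rC(\cP)$. Apply Lemma~\ref{le:cover} to $\lfloor N/r\rfloor$ groups, and let any leftover nodes send a constant.
\end{proof}

\subsubsection{Message length}
The lower bounds remain valid for growing alphabets as long as $\epsilon\log L\to0$. This condition has the right order, as shown by a decoy construction in the spirit of chaffing~\cite{rivest}.

\begin{proposition}
\label{pr:decoy}
Let $\cX$ be finite and $\cP=\{P_0,\dots,P_r\}$. For every integer $G\ge1$ there are schemes that deliver all observations to the FC, with a key whose size does not depend on $N$, with $\epsilon\le2/G$, and with $\log L=(r+1)G\log(|\cX|+1)$.
\end{proposition}
\begin{proof}
The key contains independent counts $n_0,\dots,n_r$, uniform on $\{0,\dots,G-1\}$. It also contains a uniformly random labeling of $(r+1)G$ slots in which $n_j$ slots have label $j$, one slot is marked true and the rest are blank. Each node puts its observation in the true slot and a fresh sample of $P_j$ in each slot with label $j$.

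Under $P_k$, relabel the true slot by $k$. The messages depend on $k$ only through the new labeling. That labeling is uniform given its count vector $n+e_k$, where $e_k$ is a unit vector. The law of $n+e_k$ is within $1/G$ of the law of $n$, so $\epsilon\le2/G$.
\end{proof}

For a finite absorbing class on a finite alphabet, Theorem~\ref{th:conv} shows that delivering all observations with a key of entropy $o(N)$ requires $\liminf\epsilon\log L\ge b_0C(\cP)$. If $C(\cP)>0$, messages of length $\Theta(1/\epsilon)$ are thus necessary and sufficient for such a key.

\section{Compressive Detection with Secrecy Guarantees}
\label{sec5}
In the model of~\cite{kwv}, each node applies a full-rank matrix $\phi$ with $M$ rows to a signal in white Gaussian noise. Multiplying by $(\phi\phi^T)^{-1/2}$ and normalizing the noise gives
\[
X_i=S_i+V_i,\qquad V_i\sim\cN(0,I_M).
\]
The compressed signals $S_i$ are i.i.d., independent of the noise, and zero under $H_0$. For the signals of~\cite{kwv}, $S_i\sim\cN(m,aI_M)$, and $a=0$ is the deterministic case.

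\subsection{Signals with Unknown Mean and Variance}
Suppose first that the signal may have any law supported on $\{\|s\|^2\le M\rho\}$. This class is convex. By Theorem~\ref{th:loss}, its lossless key rate is exactly the capacity of the vector Gaussian channel with that amplitude constraint. The class of Gaussian signals is not convex, but it contains a suitable mixture of its own members.

\begin{theorem}
\label{th:gauss}
Let $\rho>0$. Let $\cP$ come from signal laws with $\E\|S\|^2\le M\rho$, including all $\cN(m,aI_M)$ with $a\ge0$ and $\|m\|^2+Ma\le M\rho$. For every $\eta\in(0,1)$,
\[
(1-\eta)\big(1-e^{-M\eta^2/8}\big)\frac M2\log(1+\rho)\le R^*(\cP)\le\frac M2\log(1+\rho).
\]
In particular, $R^*(\cP)>0$ for every $M$, and $R^*(\cP)\sim\frac M2\log(1+\rho)$ as $M\to\infty$, uniformly in $\rho$.
\end{theorem}
\begin{proof}
Every mixture of the signal laws obeys the power constraint. So $C(\cP)$ is at most the capacity $\frac M2\log(1+\rho)$ of the Gaussian channel, which gives the upper bound.

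For the lower bound, put $a_0=(1-\eta)\rho$ and let $B_t$ be a standard Brownian motion in $\mathbb R^M$. Define
\[
T=\min\big\{a_0,\ \inf\{t:\|B_t\|^2-Mt=M\eta\rho\}\big\}.
\]
Let $\pi$ select the signal law $\cN(B_T,(a_0-T)I_M)$. This law is allowed, since $\|B_T\|^2+M(a_0-T)\le M\eta\rho+Ma_0=M\rho$. By the strong Markov property, the mixture of these signal laws is the law of $B_{a_0}$, namely $\cN(0,a_0I_M)$. Thus $P_\pi\in\cP$, and $P_\pi$ is absorbed at level one. Also $D(P\|P_0)\le M\rho/2$ on $\cP$, by convexity. Theorem~\ref{th:loss} gives
\[
R^*(\cP)\ge I(\pi)=\frac M2\,\E\log\frac{1+a_0}{1+a_0-T}\ge\frac M2\log(1+a_0)\Pr(T=a_0).
\]

By concavity, $\log(1+a_0)\ge(1-\eta)\log(1+\rho)$. The process $\|B_t\|^2-Mt$ is a martingale, and on $\{T<a_0\}$ it exceeds $M\eta a_0$ before time $a_0$. Doob's inequality for its exponential gives, for $0<u<1/2$,
\[
\Pr(T<a_0)\le e^{-uM(1+\eta)}(1-2u)^{-M/2}.
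\]
At $u=\eta/(2+2\eta)$, the right side is $\exp(-\frac M2(\eta-\log(1+\eta)))\le e^{-M\eta^2/8}$. For the last claim, take $\eta=M^{-1/3}$.
\end{proof}

If the only secret is which nodes inject noise, the key rate is at most $\log2$. At a fixed $\rho$, such secret systems cannot be lossless for this class once $M$ is large.

\subsection{Is Compression the Best Way to Save Key?}
Theorem~\ref{th:gauss} shows that compression does save key: at a fixed $\rho$, the cost is asymptotically proportional to $M$. It also lowers the FC's exponent. To compare it with other designs, we solve~\eqref{eq:trade} for a known signal with uncertain coverage. Let
\[
P_0=\cN(0,I_M),\quad P_1=\cN(m,I_M),\quad \cP=\{(1-t)P_0+tP_1:t\in\mathcal T\},\quad\cP_1=\{P_1\},
\]
where $d=\|m\|>0$, $\{0,1\}\subset\mathcal T\subset[0,1]$ and $|\mathcal T|\ge3$. For any kernel $W$, with finite output or not, $C(W)$ denotes the capacity of the binary-input channel with output laws $WP_0$ and $WP_1$.

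The \emph{censoring rule} $W_z$ reports the statistic $m^Tx/d$ when it exceeds $z$, and a fixed symbol otherwise. Rules of this kind were introduced in~\cite{rago} to save communication. Here the fixed symbol is encrypted and sent like any other. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{theorem}
\label{th:censor}
For the class above, $E^*(R)=d^2/2$ when $R\ge C(\cP)$. For $0<R<C(\cP)$ there is a threshold $z$ with $C(W_z)=R$, and
\begin{equation}
\label{eq:censor}
E^*(R)=\frac{d^2}2\Phi(d-z)+d\,\varphi(z-d)+\Phi(z-d)\log\frac{\Phi(z-d)}{\Phi(z)} .
\end{equation}
A further linear projection $W$ that retains signal strength $d'\in(0,d)$ has exponent $d'^2/2<E^*(C(W))$. Moreover, $E^*(R)/R\to\infty$ as $R\to0$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{th:trade} with fine quantizers.

Let $I_p(W)$ be the mutual information when $P_1$ has prior probability $p$ and $P_0$ has prior probability $1-p$. The posterior entropy is bounded, so by dominated convergence $I_p(W_z)$ is jointly continuous in $(p,z)\in[0,1]\times[-\infty,\infty]$. Hence $C(W_z)$ moves continuously from $C(\cP)$ to $0$, and a finite $z$ with $C(W_z)=R$ exists. Fix $p\in(0,1)$ with $I_p(W_z)=R$.

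Direct integration shows that the right side of~\eqref{eq:censor} is $D(W_zP_1\|W_zP_0)$. Finite quantizations of $W_z$ have capacity at most $R$ and approach this divergence. By Theorem~\ref{th:trade}, it remains to show that no kernel $W$ with $C(W)\le R$ does better.

Let $\Lambda=dP_1/dP_0$, and let $\Lambda_W$ be its conditional expectation under $P_0$ given the output of $W$. Put $g_W(u)=\E_{P_0}(\Lambda_W-u)_+$. This function is convex, and Jensen's inequality gives
\[
(1-u)_+\le g_W(u)\le\E_{P_0}(\Lambda-u)_+ .
\]
For a smooth convex $f$ on $(0,\infty)$ with $f(1)=0$, Taylor's formula gives the standard representation~\cite{liese}
\[
\E_{P_0}f(\Lambda_W)=\int_0^\infty f''(u)\,[g_W(u)-(1-u)_+]\,du .
\]
For $I_p$, the weight $f''$ is $k(u)=p(1-p)/[u(1-p+pu)]$. For the divergence it is $1/u=w(u)k(u)$, where $w(u)=(1-p+pu)/[p(1-p)]$ is positive and strictly increasing.

The rule $W_z$ pools an event $\{\Lambda\le\tau\}$. Let $\mu=\E_{P_0}[\Lambda\,|\,\Lambda\le\tau]$. Then $g_{W_z}$ equals the lower bound above on $[0,\mu]$, is affine on $[\mu,\tau]$, and equals the upper bound on $[\tau,\infty)$. Thus $e=g_W-g_{W_z}$ is nonnegative on the first interval, convex on the second and nonpositive on the third. Consequently there is $u_0\in[\mu,\tau]$ with $e\ge0$ below $u_0$ and $e\le0$ above it. It follows that
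\begin{align*}
D(WP_1\|WP_0)-D(W_zP_1\|W_zP_0)&=\int w\,k\,e\,du\le w(u_0)\int k\,e\,du\\
&=w(u_0)\,[I_p(W)-R]\le0 .
\end{align*}
This proves~\eqref{eq:censor}.

Equality forces $e\equiv0$, because $w$ is strictly increasing. Then $\Lambda_W$ has the law of $\Lambda_{W_z}$, which has an atom. For a linear projection with $d'>0$, the variable $\Lambda_W$ is lognormal and has no atom. So the projection is strictly suboptimal if $C(W)<C(\cP)$. If $C(W)=C(\cP)$, it is strictly suboptimal because $d'<d$.

For the last claim, use the one-bit quantizer $\mathbf 1\{\Lambda>\tau\}$ with $\tau>1$. Put $s=P_1(\Lambda>\tau)$, so that $P_0(\Lambda>\tau)\le s/\tau$. With $\mathrm{Bern}(s)$ as the reference law, the capacity is at most $R=-\log(1-s)$. The divergence is at least $s\log\tau+(1-s)\log(1-s)\ge s(\log\tau-1)$. As $\tau\to\infty$, this $R$ decreases continuously to zero and the ratio of the two bounds diverges.
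\end{proof}

A projection with small $d'$ has capacity asymptotic to $d'^2/8$, the low-SNR capacity of antipodal signaling with amplitude $d'/2$. It therefore yields about four nats of exponent per nat of key. At low key rates, censoring is better by an unbounded factor.

\section{Conclusion and Future Work}
\label{sec6}
For absorbing classes of observation laws, we determined the best false alarm exponent that a secret parallel network can attain with a given key rate. The key cost of a quantizer is its capacity over the class. As a result, an arbitrarily small uncertainty in the signal model can raise the key from one bit to a number of bits proportional to $N$. In the Gaussian models of Section~\ref{sec5}, compression lowers this cost, but for a known signal with uncertain coverage censoring lowers it more efficiently.

Several problems remain open. We do not have a formula for $R^*(\cP)$ for general non-absorbing classes, where Theorem~\ref{th:sharp} shows that coding across nodes can help. Our cipher is free to enlarge the message alphabet, and the general trade-off for a prescribed alphabet with noisy links is unknown. We also have not determined the trade-off for the Bayesian error exponent, or for leakage of exactly zero.

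\end{document}
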